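# Optimal oracle ratios in model averaging for estimating treatment effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A model average estimator of the conditional treatment effect is asymptotically optimal if the ratio of its loss to that of the infeasible best weights tends to one. For weights chosen from matched pairs, this property is known when the oracle loss dominates the squared matching bias. We ask how small the ratio can be made when the oracle loss is smaller. We consider polynomial candidates of bounded degree in $p\ge2$ covariates, including two simple least squares fits. The control regression and the treatment effect have Hölder smoothness $\beta\le\gamma<p/2$, and the propensity score is arbitrary subject to overlap. The covariate density is bounded and known. When $\beta=\gamma\le1$, it may be unknown if it is bounded away from zero and has a fixed modulus of continuity. We prove that the best uniformly attainable ratio is a step function of the order of the oracle loss, with infinitely many steps, and we find the position and height of every step. The positions depend only on smoothness and dimension, and the heights only on overlap. The $k$th height is attained by a quadratic criterion built from $k$ matched pairs in a common cell, and no estimator of any form improves on it.

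**Keywords** Model average · Treatment effects · Matching · Oracle inequality · Chebyshev polynomial

## 1 Introduction

An analyst who studies how a treatment effect varies with covariates usually has several plausible regression models. Averaging them is harder than in ordinary regression, because no individual effect is observed against which to score the fits. Rolling and Yang (2014) obtained a substitute by partitioning the covariate space and differencing the outcomes of a treated and a control unit in each cell. Rolling et al. (2019) used pairs to combine estimators, and Zhao et al. (2024) built a Mallows-type criterion from them. Zhao et al. proved asymptotic optimality in the sense of Hansen (2007): the loss at the chosen weights, divided by the loss at the best weights, tends to one. Shi et al. (2023) treated heteroskedastic errors.

Pairing introduces a bias. With $p$ covariates and a Lipschitz control regression, Condition (14) of Zhao et al. requires the oracle risk per pair to dominate $(\log n/n)^{2/p}$. For $p\ge3$, this excludes the favourable situation in which some average of the candidates is very accurate. Ordinary regression has no such obstacle, since Mallows weights for a fixed number of affine estimators have excess loss of order $1/n$ (Peng 2026). We therefore ask: *when this condition fails, how close to the oracle can a choice of weights come?*

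One might expect the best ratio to jump from one to infinity. In fact it passes through infinitely many finite values. Let the control regression and the effect have smoothness $\beta\le\gamma<p/2$, and let the propensity score $\pi$ be any function with values in $[\eta,1-\eta]$. Suppose that the candidates are polynomials of bounded degree that include two simple least squares fits, that $p\ge2$, and that the covariate density is bounded and known. For an oracle loss of order $n^{-2a}$, we show that the best ratio is exactly

$$
\left(\frac{1+\theta^{2k}}{1-\theta^{2k}}\right)^2\quad\text{if } a_{k+1}<a<a_k,
$$

where

$$
\theta=\frac{1-2\sqrt{\eta(1-\eta)}}{1+2\sqrt{\eta(1-\eta)}},\qquad
a_k=\frac{2k}{2+kp/\beta+(k-1)p/\gamma},\qquad k=1,2,\ldots.
$$

When $\beta=\gamma\le1$, the same answer holds for an unknown covariate density that is bounded above and below and has a fixed modulus of continuity.

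The reason is as follows. Very close pairs have little bias, but they are rare and occur with frequency proportional to $\pi(1-\pi)$. They therefore score the candidates under the wrong measure. When enough small cells contain $k$ close pairs, the distortion can be partly undone by a polynomial of degree $k$ in $\pi(1-\pi)$. The best such polynomial is a Chebyshev polynomial, and our lower bound shows that nothing else helps.

Several lines of work are related. Lan and Syrgkanis (2024) proved oracle inequalities for treatment effect ensembles whose remainder involves a product of nuisance errors. In our setting, however, the propensity score has no smoothness to exploit. Gao and Han (2020), Kennedy et al. (2024), Liu and Neykov (2026) and Hou and Li (2026) obtained minimax rates for the effect function itself. Optimal approximation factors have been studied in density estimation (Bousquet et al. 2019) and for projected fixed-point equations (Mou et al. 2023). To our knowledge, the optimal constants for averaging treatment effect estimators have not been determined in the range considered here.

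We borrow several tools. Chains of projection kernels and mixtures over local signs come from Robins et al. (2008, 2009), and the polynomial correction is the Chebyshev iteration of numerical analysis (Golub and Varga 1961). The duality between polynomial approximation and moment matching was developed by Lepski et al. (1999) and Wu and Yang (2019). Zeng et al. (2024) applied it to treatment effects with discrete covariates, and Aronow and Lopatto (2026) used related constructions for variance estimation under rough designs.

Section 2 sets out the framework. Section 3 gives the weight choice criteria and the main theorems, Sect. 4 an example, and Sect. 5 some open questions. All proofs are in the Appendix.

## 2 Model framework

We observe independent and identically distributed triples $(u_i,T_i,Y_i)$, $1\le i\le n$, with $u_i\in[0,1]^p$ and $T_i\in\{t,c\}$. Let $f_t$ and $f_c$ be the regression functions of the two groups. Under unconfounded assignment, the conditional average treatment effect is $\Delta=f_t-f_c$. Put $Z_i=1$ if $T_i=t$ and $Z_i=-1$ otherwise, and write $\bar f=(f_t+f_c)/2$. Then

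$$
Y_i=\bar f(u_i)+\tfrac12Z_i\Delta(u_i)+e_i,\qquad E(e_i\mid u_i,T_i)=0. \tag{1}
$$

Let $\pi(u)=P(T_i=t\mid u_i=u)$ and $\zeta=2\pi-1$. Denote the covariate distribution by $\mu$, and the norm and inner product of $L^2(\mu)$ by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The coordinates of $u$ are $x_1,\ldots,x_p$.

The Hölder ball $C^s(M)$ consists of the functions whose partial derivatives up to order $\lceil s\rceil-1$ are bounded by $M$, those of the highest order being Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $M$. Throughout, we fix

$$
p\ge2,\qquad 0<\beta\le\gamma<p/2,\qquad 0<\eta<1/2,\qquad M\ge2,
$$

and write $\rho=1-2\eta$. Let $\mathcal P$ be the class of distributions for which $\mu$ has a density $g\le M$ and

$$
f_c\in C^\beta(M),\qquad \Delta\in C^\gamma(M),\qquad \eta\le\pi\le1-\eta,\qquad E(e_i^2\mid u_i,T_i)\le M. \tag{2}
$$

We study two settings.

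**Setting A.** The class is $\mathcal P$, and procedures may use $\mu$.

**Setting B.** Here $\beta=\gamma\le1$. The class consists of the members of $\mathcal P$ for which $g\ge1/M$ and $g$ has a given modulus of continuity. Procedures may not use $\mu$.

Let $\mathcal V$ be the space of polynomials of degree at most $d$, where $d\ge1$ is fixed. The candidates $\hat\Delta^{(1)},\ldots,\hat\Delta^{(K)}$ are elements of $\mathcal V$ that may depend on the data in any way. In Zhao et al. (2024), each is the difference between the least squares fits of a linear model in the two groups. For $w$ in the unit simplex of $\mathbb R^K$, define

$$
\hat\Delta(w)=\sum_{j=1}^Kw_j\hat\Delta^{(j)},\qquad L_n(w)=\|\hat\Delta(w)-\Delta\|^2,\qquad L_n^*=\min_wL_n(w). \tag{3}
$$

This is the out-of-sample loss used in the simulations of Zhao et al. Their theory uses a sum over the matched points.

Given a positive sequence $\delta_n\to0$, we say that a number $\kappa\ge1$ is *attainable at level* $\delta_n$ if some weight choice $\hat w$ satisfies

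$$
\sup_PP\left\{L_n(\hat w)>\kappa\max(L_n^*,\delta_n^2)\right\}\to0, \tag{4}
$$

where the supremum is over the class. The *optimal oracle ratio* $\kappa^*(\delta_n)$ is the infimum of the attainable numbers, and is infinite if there are none. It is the best factor that can be guaranteed when the oracle loss is at least $\delta_n^2$.

With $a_k$ and $\theta$ as in Sect. 1, put

$$
r_k=n^{-a_k},\qquad \kappa_k=\left(\frac{1+\theta^{2k}}{1-\theta^{2k}}\right)^2\quad(k\ge1),\qquad \kappa_0=\infty. \tag{5}
$$

Since $p>2\gamma$, the exponents $a_k$ decrease strictly from $a_1=2\beta/(2\beta+p)<1/2$ to $a_\infty=2\beta\gamma/\{p(\beta+\gamma)\}$. Hence $r_k=o(r_{k+1})$, while $\kappa_k$ decreases to one.

All $O_p$ and $o_p$ terms are uniform over the class under consideration. The letter $C$ denotes constants that do not depend on $n$ or $P$.

## 3 Weight choice and optimal oracle ratio

### 3.1 Partition and match

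Fix $k\ge1$. Divide $[0,1]^p$ into *coarse* cubes of side $H\asymp r_k^{1/\gamma}$, and each of these into *fine* cubes of side $h\asymp r_k^{1/\beta}$. Take $h=H$ if $\beta=\gamma$. Fine cubes remove the baseline, while coarse cubes resolve the effect. Most cubes contain no matched pair.

Consider first Setting A, and fix a small $\tau>0$. Discard the fine cubes with mass below $\tau h^p$, and then the coarse cubes whose remaining mass is below $\tau H^p$. The retained set $\mathcal U$ has $\mu(\mathcal U)\ge1-2\tau$. For a function $v$, write $v_{\mathcal U}=v1_{\mathcal U}$.

Let $\Pi_H$ be the orthogonal projection in $L^2(\mu)$ onto the functions $v_{\mathcal U}$ for which $v$ is a polynomial of degree at most $d'=\max(d,\lceil\gamma\rceil)$ on each coarse cube. Define $\Pi_h$ in the same way with fine cubes. Their kernels are denoted by $\mathcal K_H$ and $\mathcal K_h$. Regarding $\zeta$ as a multiplication operator, put

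$$
G=\Pi_H\zeta\Pi_h\zeta\Pi_H,\qquad F=2\Pi_H\{E(ZY\mid u)-\zeta\Pi_hE(Y\mid u)\}. \tag{6}
$$

The operator $G$ is self-adjoint, with spectrum in $[0,\rho^2]$. We show in the Appendix that $F$ is within $O(r_k)$ of $(I-G)\Delta_{\mathcal U}$. Thus $I-G$ is the distortion caused by matching. It plays the role of the weight $1-\zeta^2=4\pi(1-\pi)$.

Let $\mathcal T_k$ be the Chebyshev polynomial of the first kind of degree $k$, and define

$$
R(x)=\frac{\mathcal T_k(2x/\rho^2-1)}{\mathcal T_k(2/\rho^2-1)},\qquad Q(x)=\frac{1-R(x)}{1-x}=\sum_{j=0}^{k-1}q_jx^j. \tag{7}
$$

Because $2/\rho^2-1=(\theta+\theta^{-1})/2$, we have

$$
\epsilon_k:=\max_{0\le x\le\rho^2}|R(x)|=\frac{2\theta^k}{1+\theta^{2k}},\qquad \frac1{1-\epsilon_k^2}=\kappa_k. \tag{8}
$$

Applying $Q(G)$ to $F$ replaces the distortion $I-G$ by $I-R(G)$, which is within $\epsilon_k$ of the identity.

### 3.2 Weight choice criterion

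For $v,v'\in\mathcal V$, let

$$
A(v,v')=\langle v_{\mathcal U},\{I-R(G)\}v'_{\mathcal U}\rangle,\qquad b(v)=\langle v_{\mathcal U},Q(G)F\rangle .
$$

Both have unbiased estimators based on at most $2k$ units at a time. To see this, put

$$
\Gamma_j=\prod_{i=1}^j\mathcal K_h(u_{2i-1},u_{2i})\prod_{i=1}^{j-1}\mathcal K_H(u_{2i},u_{2i+1}).
$$

This product vanishes unless the units form $j$ close pairs in one coarse cube. For $j\ge1$,

$$
\langle v_{\mathcal U},G^jv'_{\mathcal U}\rangle=E\{v(u_1)\Gamma_jZ_1\cdots Z_{2j}\,v'(u_{2j})\}, \tag{9}
$$

and for $j\ge0$,

$$
\begin{aligned}
\langle v_{\mathcal U},G^jF\rangle={}&2E\{v(u_1)\Gamma_j\mathcal K_H(u_{2j},u_{2j+1})Z_1\cdots Z_{2j+1}Y_{2j+1}\}\\
&-2E\{v(u_1)\Gamma_{j+1}Z_1\cdots Z_{2j+1}Y_{2j+2}\}.
\end{aligned}\tag{10}
$$

When $j=0$, the first term of (10) is read as $2E\{v_{\mathcal U}(u_1)Z_1Y_1\}$. The quantity $\langle v_{\mathcal U},v'_{\mathcal U}\rangle$ is known.

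Replace each expectation by $\mathbb U_n$, the average over ordered tuples of distinct observations. This gives a symmetric bilinear form $\hat A$ and a linear form $\hat b$. We choose $\hat w_k$ to minimise, over the simplex,

$$
C_n(w)=\hat A\{\hat\Delta(w),\hat\Delta(w)\}-2\hat b\{\hat\Delta(w)\}. \tag{11}
$$

In Setting B there is only one partition, and the criterion takes a simpler form. Use half of the sample to compute a histogram $\hat g$ with about $\sqrt n$ cubic bins, clipped to $[1/M,M]$. For a cube $B$ with centre $u_B$, put $\hat\mu(B)=\int_B\hat g$. On the other half of the sample, consider tuples of $2k$ units that lie in one cube $B$ and whose first two members have different treatments. Let $\tilde Y$ be the treated outcome minus the control outcome of these two, and let

$$
\omega=2\hat\mu(B)^{1-2k}\sum_{j=0}^{k-1}q_jZ_3\cdots Z_{2j+2},
$$

where the empty product is one. Set $\omega=0$ for all other tuples. Then $\hat w_k$ minimises

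$$
C_n(w)=\mathbb U_n\left[\omega\{\hat\Delta(w)(u_B)-\tilde Y\}^2\right]. \tag{12}
$$

This is a matched-pair least squares criterion in which each pair is weighted according to the treatments of its neighbours. Both (11) and (12) are quadratic in $w$.

**Theorem 1** *Let $k\ge1$ and $\varepsilon>0$. In Setting A with $\tau$ sufficiently small, and in Setting B,*

$$
L_n(\hat w_k)^{1/2}\le(\kappa_k^{1/2}+\varepsilon)(L_n^*)^{1/2}+O_p(r_k).
$$

***Proof*** See Appendix A.1. □

***Remark 1*** The candidates may be fitted to the same data. No Mallows penalty is needed, because the estimation error is controlled uniformly over $\mathcal V$. The first height, $\kappa_1=\{1+4\eta(1-\eta)\}^2/\{16\eta(1-\eta)\}$, is the Kantorovich constant of the range of $\pi(1-\pi)$.

### 3.3 Optimality

For the lower bound we need a condition on the candidates, since a list with one member leaves nothing to choose.

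**Condition (C).** The list contains the least squares estimators of $\Delta$ from the intercept-only model and from the model with an intercept and $x_1$, each fitted separately in the two groups.

These are the first two models in Table 1 of Zhao et al. (2024). The other candidates are unrestricted elements of $\mathcal V$.

**Theorem 2** *Assume Condition (C). Let $k\ge0$, $\delta_n=o(r_{k+1})$ and $1\le\kappa<\kappa_k$. For every estimator $\tilde\Delta$, which may use $\mu$ and need not be an average of the candidates,*

$$
\liminf_{n\to\infty}\ \sup_{P\in\mathcal P}P\left\{\|\tilde\Delta-\Delta\|^2>\kappa L_n^*\ \text{ and }\ L_n^*\ge\delta_n^2\right\}\ge\frac12 .
$$

*This remains true if the errors are required to be bounded and homoskedastic and, when $\beta=\gamma$, the covariates to be uniform on $[0,1]^p$.*

***Proof*** See Appendix A.2. □

The two theorems determine the optimal ratio.

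**Corollary 1** *Assume Condition (C). In both Settings A and B:*

1. *$\kappa^*(\delta_n)=\infty$ if $\delta_n=o(r_1)$;*
2. *$\kappa^*(\delta_n)=\kappa_k$ if $r_k=o(\delta_n)$ and $\delta_n=o(r_{k+1})$, for each $k\ge1$;*
3. *$\kappa^*(\delta_n)=1$ if and only if $\liminf_n\log\delta_n/\log n\ge-a_\infty$.*

***Proof*** Parts 1 and 2 are immediate. The inequality in part 3 implies $r_k=o(\delta_n)$ for every $k$, so that $\kappa^*\le\inf_k\kappa_k=1$. If it fails, then $\delta_n\le n^{-a}$ along a subsequence for some $a>a_\infty$. Choose $k$ with $a_{k+1}<a$. Theorem 2, applied at level $n^{-a}$, gives $\kappa^*\ge\kappa_k>1$. □

***Remark 2*** For Lipschitz regressions, $a_\infty=1/p$. The exponent in Condition (14) of Zhao et al. is thus the point at which the steps accumulate. Finite ratios remain attainable for oracle losses of larger order than $n^{-4/(p+2)}$. When $\gamma>\beta$, the first position $a_1$ is unchanged, but every later step moves to a smaller oracle loss.

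The best $k$ depends on the oracle loss, which is unknown. The next result shows that this costs nothing in the heights.

**Theorem 3** *In either setting there is a single weight choice $\hat w$ such that, for every $k\ge1$ and $\varepsilon>0$,*

$$
\sup_PP\left\{L_n(\hat w)>(\kappa_k+\varepsilon)\max(L_n^*,\,r_k^2\log^4n)\right\}\to0 .
$$

***Proof*** See Appendix A.3. □

***Remark 3*** The rule compares the estimators $\hat\Delta(\hat w_k)$ by the method of Lepski (1991). It depends on the parameters of the class, but not on the size of the oracle loss.

## 4 An example

Take $p=10$, as in the third simulation design of Zhao et al. (2024), and a Lipschitz control regression, so that $\beta=1$. Table 1 evaluates Corollary 1 at the level $\delta_n^2=n^{-s}$. The column for $\gamma=1$ applies in both settings, and that for $\gamma=2$ in Setting A.

**Table 1** Optimal oracle ratios for $p=10$ and $\beta=1$

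| Step | Range of $s$, $\gamma=1$ | Range of $s$, $\gamma=2$ | Ratio, $\eta=0.1$ | Ratio, $\eta=0.01$ |
|---|---|---|---|---|
| 0 | $s>1/3$ | $s>1/3$ | $\infty$ | $\infty$ |
| 1 | $(1/4,\,1/3)$ | $(8/27,\,1/3)$ | 1.284 | 6.823 |
| 2 | $(3/13,\,1/4)$ | $(2/7,\,8/27)$ | 1.016 | 2.242 |
| 3 | $(2/9,\,3/13)$ | $(16/57,\,2/7)$ | 1.001 | 1.428 |
| Limit | $0<s\le1/5$ | $0<s\le4/15$ | 1 | 1 |

With moderate overlap, two pairs per cell bring the loss within two per cent of the oracle. With poor overlap the unavoidable factors are substantial. These are limiting values. Neighbouring exponents are close, so the separate steps should not be expected to be visible at ordinary sample sizes.

## 5 Discussion

We have determined the optimal oracle ratio for polynomial candidates of bounded degree, except at the transition levels. When $\delta_n\asymp r_k$, our results only place it between $\kappa_k$ and $\kappa_{k-1}$.

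Three other questions remain. First, when $\gamma>\beta$, the least favourable covariate distribution has small gaps in its support, a device also used by Kennedy et al. (2024). We do not know whether the same heights are optimal in that case for a fixed positive smooth density. Second, an unknown and rough covariate density creates a second distortion, which the present polynomials do not correct. Third, we have kept $p$ and the dimension of $\mathcal V$ fixed, whereas Zhao et al. (2024) allow their models to grow.

## Appendix

### A.1 Proof of Theorem 1

We use the following fact about polynomials.

**(P)** Let $\nu$ be a measure on a cube $B$, with density at most $M$ and $\nu(B)\ge\tau|B|$. Then every polynomial $v$ of degree at most $d'$ satisfies $\sup_Bv^2\le C_\tau|B|^{-1}\int v^2d\nu$.

Indeed, after rescaling to the unit cube, the polynomials with $\sup|v|=1$ form a compact set, and each has a null zero set. Hence the volume of $\{|v|\le x\}$ tends to zero with $x$, uniformly over this set, which proves (P).

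It follows that $\|\cdot\|$ is equivalent to the supremum norm on $\mathcal V$, uniformly over $\mathcal P$. It also follows that $|\mathcal K_h|\le C_\tau h^{-p}$ and $|\mathcal K_H|\le C_\tau H^{-p}$.

**Lemma 1** *Let $\Omega$ be an operator on $L^2(\mu)$ with $\|\Omega-I\|\le\epsilon<1$. Suppose that a symmetric bilinear form $\hat A$ and a linear form $\hat b$ satisfy, for some $s,r\ge0$ and all $v,v'\in\mathcal V$,*

$$
|\hat A(v,v')-\hat b(v)-\langle v,\Omega(v'-\Delta)\rangle|\le\|v\|(s\|v'-\Delta\|+r). \tag{A.1}
$$

*If $\hat v$ minimises $\hat A(v,v)-2\hat b(v)$ over a compact convex set $\mathcal C\subset\mathcal V$, then*

$$
\left(\sqrt{1-\epsilon^2}-\frac{2s}{1-\epsilon}\right)\|\hat v-\Delta\|\le\min_{v\in\mathcal C}\|v-\Delta\|+\frac{2r}{1-\epsilon}.
$$

***Proof*** Let $v^*$ attain the minimum on the right. Put $y=\hat v-\Delta$ and $y^*=v^*-\Delta$, so that $\|y^*\|\le\|y\|$. We may assume $y\ne0$. The first-order condition is $\hat A(\hat v-v^*,\hat v)-\hat b(\hat v-v^*)\le0$. By (A.1),

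$$
\langle y,\Omega y\rangle\le\|y^*\|\,\|\Omega y\|+2\|y\|(s\|y\|+r).
$$

Expanding $\|\Omega y-y\|^2\le\epsilon^2\|y\|^2$ gives

$$
2\langle y,\Omega y\rangle\ge\|\Omega y\|^2+(1-\epsilon^2)\|y\|^2\ge2\sqrt{1-\epsilon^2}\,\|y\|\,\|\Omega y\|.
$$

Combine these inequalities and divide by $\|\Omega y\|\ge(1-\epsilon)\|y\|$. □

**Lemma 2** *Let $\Phi$ be a function of $l\le2k$ observations, among which $m$ disjoint pairs are designated. Suppose that $\Phi$ vanishes unless all the covariates lie in one coarse cube and each designated pair lies in one fine cube, and that*

$$
|\Phi|\le C\Big(1+\sum_{i\le l}|Y_i|\Big)H^{-p(l-1)}(H/h)^{pm}.
$$

*Then $\operatorname{var}(\mathbb U_n\Phi)\le Cr_k^2$.*

***Proof*** Condition on $j\ge1$ of the arguments, and suppose that they contain $m'\le j/2$ complete pairs. Integrating out the other arguments leaves a function with the same properties, with $(l,m)$ replaced by $(j,m')$. Its support has probability at most $CH^{p(j-1)}(h/H)^{pm'}$. Its second moment is therefore at most $CH^{-p(j-1)}(H/h)^{pj/2}$.

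By Jensen's inequality, the same bound holds for the symmetrised kernel. Put $\lambda=n(Hh)^{p/2}$. The variance formula of Hoeffding (1948) gives

$$
\operatorname{var}(\mathbb U_n\Phi)\le C\sum_{j=1}^{l}n^{-j}H^{-p(j-1)}(H/h)^{pj/2}=CH^p\sum_{j=1}^l\lambda^{-j}.
$$

By the definition of $r_k$, we have $H^p\lambda^{-2k}\asymp r_k^2$. Moreover, $\lambda^{2k}\asymp r_k^{p/\gamma-2}\to0$. The result follows. □

*Setting A.* By (1), $E(Y\mid u)=\bar f+\zeta\Delta/2$ and $E(ZY\mid u)=\zeta\bar f+\Delta/2$. Hence

$$
F=\Pi_H\Delta-\Pi_H\zeta\Pi_h\zeta\Delta_{\mathcal U}+2\Pi_H\zeta(\bar f_{\mathcal U}-\Pi_h\bar f).
$$

Taylor's theorem gives $\|\bar f_{\mathcal U}-\Pi_h\bar f\|\le Ch^\beta$ and $\|\Delta_{\mathcal U}-\Pi_H\Delta\|\le CH^\gamma$. Thus $\|F-(I-G)\Delta_{\mathcal U}\|\le Cr_k$.

Put $\Omega=I-R(G)=Q(G)(I-G)$. This operator commutes with multiplication by $1_{\mathcal U}$, and $\|\Omega-I\|\le\epsilon_k$. Therefore

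$$
|A(v,v')-b(v)-\langle v_{\mathcal U},\Omega(v'-\Delta)\rangle|\le Cr_k\|v\|.
$$

Also $\|v-v_{\mathcal U}\|\le\sqrt{2\tau}\sup|v|\le C\sqrt\tau\|v\|$, where $C$ does not depend on $\tau$.

For $v,v'$ in a fixed basis of $\mathcal V$, every kernel from (9) and (10) that enters $\hat A$ or $\hat b$ satisfies Lemma 2. By linearity, uniformly over $v,v'\in\mathcal V$,

$$
|(\hat A-A)(v,v')|+|(\hat b-b)(v)|\le O_p(r_k)\|v\|(1+\|v'\|). \tag{A.2}
$$

Since $\|v'\|\le\|v'-\Delta\|+M$, inequality (A.1) holds with $s=C\sqrt\tau+O_p(r_k)$ and $r=O_p(r_k)$. Apply Lemma 1 to the convex hull of the candidates, and use (8).

*Setting B.* Bernstein's inequality and the modulus of continuity give $\sup|\hat g-g|=o_p(1)$. Condition on $\hat g$. Up to a term free of $w$, (12) has the form (11), with

$$
\hat A(v,v')=\mathbb U_n\{\omega v(u_B)v'(u_B)\},\qquad \hat b(v)=\mathbb U_n\{\omega v(u_B)\tilde Y\}.
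$$

Lemma 2, with $H=h$, gives (A.2) when $A$ and $b$ denote the expectations of these forms.

Let $\zeta_B=E(Z\mid u\in B)$. Given that $2k$ units lie in $B$, they are independent, and the first two have different treatments with probability $(1-\zeta_B^2)/2$. On that event, the mean of $\tilde Y$ is $\Delta(u_B)+O(h^\beta)$. Consequently,

$$
A(v,v')-b(v)=\sum_B\mu(B)\left\{\frac{\mu(B)}{\hat\mu(B)}\right\}^{2k-1}\{1-R(\zeta_B^2)\}\,v(u_B)\{v'(u_B)-\Delta(u_B)+O(h^\beta)\}.
$$

Let $\Omega$ be multiplication by $1-R(\zeta_B^2)$ on each $B$, so that $\|\Omega-I\|\le\epsilon_k$. Replacing the values at $u_B$ by the functions themselves changes the sum by at most $Ch^\beta\|v\|(1+\|v'\|)$. The ratios $\mu(B)/\hat\mu(B)$ tend to one in probability, uniformly in $B$. Thus (A.1) holds with $s=o_p(1)$ and $r=O_p(r_k)$, and Lemma 1 applies. □

### A.2 Proof of Theorem 2

We construct two mixtures of distributions in $\mathcal P$. They cannot be distinguished, but their best weights lie on opposite sides of a common point.

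*Step 1: two auxiliary variables.* We find a finitely supported pair $(z,D)$ with $0<z\le\rho$, $ED>0$ and $\operatorname{var}(D)>0$, such that

$$
E\{Dq(z^2)\}=0\quad\text{for every polynomial $q$ of degree at most $k$ with } q(1)=0, \tag{A.3}
$$

$$
E(D^j\mid z)=0\quad\text{for odd } j \text{ with } 3\le j\le4k+1, \tag{A.4}
$$

$$
E(D^2)/\operatorname{var}(D)>\kappa. \tag{A.5}
$$

For $k=0$, take $z=\rho$ and $D=\pm1$ with mean close to one.

For $k\ge1$, take a small $s_0>0$. Let $\tilde R$ be the Chebyshev polynomial of degree $k$ for the interval $[s_0,\rho^2]$, normalised by $\tilde R(1)=1$. At its extremal points $s_0<\cdots<s_k$ we have $\tilde R(s_i)=(-1)^{k-i}\tilde\epsilon$, and $\tilde\epsilon\to\epsilon_k$ as $s_0\to0$.

Let $l_0,\ldots,l_k$ be the Lagrange polynomials of these points. The sign of $l_i(1)$ is $(-1)^{k-i}$. Interpolating $\tilde R$ at $1$ therefore gives $\tilde\epsilon\sum_i|l_i(1)|=1$. Let $(z^2,S)=(s_i,(-1)^{k-i})$ with probability $\tilde\epsilon|l_i(1)|$. Then

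$$
E\{Sq(z^2)\}=\tilde\epsilon\,q(1)\quad\text{whenever }\deg q\le k.
$$

Next take a large number $L$. The Vandermonde system

$$
\sum_{i=1}^{2k}t_ii^j=-L^{-j},\qquad j=3,5,\ldots,4k+1,
$$

has a solution with $t_i=O(L^{-3})$. Put mass one at $1$ and mass $|t_i|$ at $\operatorname{sign}(t_i)iL$, and normalise. Let $X$ have this distribution, independently of $(z,S)$. Its odd moments of orders $3,\ldots,4k+1$ vanish, while $EX\to1$ and $EX^2\to1$ as $L\to\infty$.

The variable $D=SX$ satisfies (A.3) and (A.4). As $s_0\to0$ and $L\to\infty$, the ratio in (A.5) tends to $1/(1-\epsilon_k^2)=\kappa_k$. Fix $s_0$ and $L$ so that (A.5) holds.

*Step 2: the distributions.* Put

$$
\delta=C_1\max(\delta_n,n^{-1/2}\log n)=o(r_{k+1}).
$$

Take nested partitions with sides $H\sim C_2\delta^{1/\gamma}$ and $h\sim C_2\delta^{1/\beta}$, with $h=H$ if $\beta=\gamma$. The constants $C_1$ and $C_2$ are chosen below. These partitions are unrelated to those used in Theorem 1.

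If $\beta=\gamma$, let $\mu$ be uniform on $[0,1]^p$ and put $\psi_h=1$. Otherwise, let $\mu$ be uniform on the union of the concentric subcubes that have half the volume of the fine cubes. In that case let $\psi_h$ be, on each fine cube, a rescaled copy of a fixed smooth bump that equals one on the subcube and vanishes near the boundary.

In both cases, $\mu$ has density at most two and gives mass $h^p$ to each fine cube. It is a product measure whose marginals are symmetric about $1/2$, and $\psi_h=1$ on its support.

Fix a small $\varepsilon>0$. Let $\chi$ be a nonzero smooth function of $x_2$, odd about $1/2$, supported in $|x_2-1/2|\le\varepsilon$, with $|\chi|\le1$. Put $\phi=x_1-1/2$, and define the base functions

$$
\bar f^{\,0}=c_0\phi\chi,\qquad \Delta^0=c_1\phi,\qquad c_1=2c_0\rho\|\chi\|^2,
$$

where $c_0>0$ is a small constant. The norms $\|\phi\|$ and $\|\chi\|$ converge to positive limits.

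Call a coarse cube *active* if it does not meet the slab $|x_2-1/2|\le\varepsilon$. On each active cube, let $\phi_H$ be $\phi$ times a rescaled copy of a fixed smooth bump. The bump takes values in $[0,1]$, vanishes near the boundary, and equals one on the concentric cube of relative side $1-\varepsilon$. Put $\phi_H=0$ on the other cubes.

For large $n$, $\|\phi-\phi_H\|^2\le C\varepsilon$. By (A.5), we can choose $\varepsilon$ and $\kappa'>\kappa$ so that, for large $n$,

$$
E(D^2)\|\phi_H\|^2\ge\kappa'\left\{\operatorname{var}(D)\|\phi_H\|^2+(ED)^2\|\phi-\phi_H\|^2\right\}. \tag{A.6}
$$

Choose $C_1$ so that $C_1^2\operatorname{var}(D)\|\phi_H\|^2\ge2$ for large $n$.

Under the mixture $P_\pm$, give each active coarse cube an independent copy $(z,D_B)$ of $(z,\pm D)$. Give each of its fine cubes two independent uniform signs $\sigma,\sigma'$. Put

$$
\Lambda=\left\{\Lambda_0^2-\frac{D_B^2(1-z^2)}{4z^2}\right\}^{1/2},
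$$

where the constant $\Lambda_0$ is large enough to keep the expression in braces positive. On active cubes, set

$$
\zeta=\sigma z,\qquad \Delta=\Delta^0+\delta D_B\phi_H,\qquad \bar f=\bar f^{\,0}+\delta\phi_H\psi_h\left(-\frac{\sigma D_B}{2z}+\sigma'\Lambda\right).
$$

Elsewhere, set $\zeta=\rho\chi$, $\Delta=\Delta^0$ and $\bar f=\bar f^{\,0}$.

The perturbation of $\Delta$ has $C^\gamma$ norm at most $C\delta H^{-\gamma}$, and that of $\bar f$ has $C^\beta$ norm at most $C\delta h^{-\beta}$. For small $c_0$ and large $C_2$, the smoothness requirements in (2) therefore hold. Also $|\zeta|\le\rho$.

Finally, let $Y=\bar f^{\,0}(u)+Z\Delta^0(u)/2+V$. Here $V\in\{-1,0,1\}$ has probabilities

$$
p_\nu(\pm1)=\tfrac12(\tfrac12+\nu^2\pm\nu),\qquad p_\nu(0)=\tfrac12-\nu^2,
$$

where

$$
\nu=\delta\phi_H(u)\{\tfrac12D_B(Z-\sigma/z)+\sigma'\Lambda\}
$$

on active cubes and $\nu=0$ elsewhere. The variable $V$ has mean $\nu$ and variance $1/2$. Hence (1) holds with bounded homoskedastic errors, and for large $n$ every distribution in the mixtures belongs to $\mathcal P$. Observing $Y$ is equivalent to observing $V$.

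*Step 3: the mixtures are indistinguishable.* Condition on all the covariates, whose law is the same under $P_+$ and $P_-$. Different coarse cubes are independent, and inactive cubes have the same law under both mixtures.

Consider a unit that is alone in its fine cube within an active cube. Given $(z,D_B)$, its treatment sign $Z$ is uniform and $E(\sigma\mid Z)=Zz$. It follows that

$$
E(\nu\mid Z,z,D_B)=0,\qquad E(\nu^2\mid Z,z,D_B)=\delta^2\phi_H(u)^2\Lambda_0^2. \tag{A.7}
$$

Since $p_\nu$ is quadratic in $\nu$, the law of $(Z,V)$ does not depend on $(z,D_B)$. Such units carry no information and may be removed.

Let $N$ be the number of remaining units in an active cube, that is, those sharing a fine cube with another unit. Given $(z,D_B)$, their likelihood is

$$
E_{\sigma,\sigma'}\prod_{i=1}^N\tfrac12(1+Z_i\sigma_iz)\,p_{\nu_i}(V_i), \tag{A.8}
$$

where $\sigma_i$ is the sign of the fine cube containing unit $i$. Averaging over the signs $\sigma'$ removes odd powers of $\Lambda$. Thus (A.8) is a polynomial in $D_B$ of degree at most $2N$, with coefficients depending on $z$.

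We claim that the two mixtures give the same law to these units if $N\le2k+1$. Even powers of $D_B$ contribute equally to both. Odd powers above the first contribute zero, by (A.4). It remains to examine the linear coefficient.

At $D_B=0$, the derivative of $\Lambda$ vanishes and the $\nu_i$ do not depend on $z$ or the signs $\sigma$. Moreover,

$$
(1+Z_i\sigma_iz)(Z_i-\sigma_i/z)=\sigma_i(z-1/z).
$$

The linear coefficient is therefore a combination, with coefficients free of $z$, of the terms

$$
(z-1/z)\,E_\sigma\Big\{\sigma_i\prod_{j\ne i}(1+Z_j\sigma_jz)\Big\}.
$$

Reversing all the signs shows that the expectation is an odd polynomial in $z$. Its degree is at most $N-1\le2k$, and hence at most $2k-1$. Each term is thus a polynomial in $z^2$ of degree at most $k$ that vanishes at $z^2=1$. By (A.3) it contributes zero, which proves the claim.

For arbitrary $N$, couple the two mixtures by changing only the sign of $D_B$. The probabilities $p_{\nu_i}$ are bounded away from zero and change by $O(\delta)$. By subadditivity and convexity, the squared Hellinger distance for this cube is at most $CN\delta^2$.

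Put $\lambda=n(Hh)^{p/2}$. If $N=j$, then some $j$ units can be divided into $m\le j/2$ groups, each lying in one fine cube of the given coarse cube. For specified units and groups, this has probability $(H/h)^{pm}h^{pj}\le(Hh)^{pj/2}$. A set of $j$ units has at most $j!$ partitions. Therefore

$$
P(N=j)\le\lambda^j. \tag{A.9}
$$

Since $\delta=o(r_{k+1})$,

$$
\delta^2H^{-p}\lambda^{2k+2}\asymp n^{2k+2}\delta^{\,2+(k+1)p/\beta+kp/\gamma}\to0.
$$

Because $p>2\gamma$, we have $\delta^2H^{-p}\to\infty$, and so $\lambda\to0$. Summing over cubes and averaging over covariates, the squared Hellinger distance between the laws of the data under $P_+$ and $P_-$ is at most

$$
C\delta^2H^{-p}\sum_{j\ge2k+2}j\lambda^j\to0. \tag{A.10}
$$

*Step 4: the oracle loss.* In this step and the next, probabilities refer to either mixture. By (A.7), a single observation satisfies

$$
E(Z\mid u)=\rho\chi,\qquad E(Y\mid u,Z)=\bar f^{\,0}+Z\Delta^0/2.
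$$

Given the covariates, two observations in different fine cubes are independent. Hence the sample mean of any bounded function of one observation has variance $O(n^{-1}+h^p)=o(\delta^2)$.

Write $\mathbf x=(1,\phi)'$. The symmetry and product form of $\mu$ give

$$
E\{(1\pm Z)\mathbf x\mathbf x'\}=\operatorname{diag}(1,\|\phi\|^2),
$$

$$
E\{(1\pm Z)\mathbf xY\}=\pm\left(\tfrac12c_1+c_0\rho\|\chi\|^2\right)(0,\|\phi\|^2)'=\pm c_1(0,\|\phi\|^2)'.
$$

The two estimators in Condition (C) are therefore within $o_p(\delta)$ of $0$ and $2\Delta^0$, respectively. Since $c_1$ is bounded away from zero, some average of them is within $o_p(\delta)$ of $\Delta^0\pm\delta(ED)\phi$ under $P_\pm$.

Write

$$
\Delta=\Delta^0\pm\delta(ED)\phi_H+\delta\Xi,
$$

where $\Xi=(D_B-ED_B)\phi_H$ on active cubes and $\Xi=0$ elsewhere. By independence across cubes,

$$
\|\Xi\|^2=\operatorname{var}(D)\|\phi_H\|^2+o_p(1),\qquad E\langle\Xi,v\rangle^2\le CH^p\|v\|^2
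$$

for every non-random $v$. Thus the projection of $\Xi$ onto the span of $\mathcal V$ and $\phi_H$ has norm $o_p(1)$. It follows that

$$
\operatorname{var}(D)\|\phi_H\|^2-o_p(1)\le\frac{L_n^*}{\delta^2}\le\operatorname{var}(D)\|\phi_H\|^2+(ED)^2\|\phi-\phi_H\|^2+o_p(1). \tag{A.11}
$$

In particular, $L_n^*\ge\delta_n^2$ with probability tending to one.

*Step 5: the loss of an arbitrary estimator.* Let $\mathcal B$ be the union of the active cubes with $N=0$. By (A.9), the other active cubes have total mass $o_p(1)$. By Step 3, given the data, the variables $D_B$ for $B\subset\mathcal B$ are independent and retain their prior law.

We may assume that $\tilde\Delta\in L^2(\mu)$. Put

$$
\hat v=(\tilde\Delta-\Delta^0)1_{\mathcal B},\qquad y=(\Delta-\Delta^0)1_{\mathcal B}.
$$

Given the data, $\langle\hat v,y\rangle$ has mean $\pm\delta(ED)\langle\hat v,\phi_H\rangle$ and variance at most $C\delta^2H^p\|\hat v\|^2$. Also $\|y\|^2=\delta^2\{E(D^2)\|\phi_H\|^2+o_p(1)\}$.

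Let $\mathcal E_\pm=\{\pm\langle\hat v,\phi_H\rangle\le0\}$. Under $P_\pm$, on the event $\mathcal E_\pm$,

$$
\|\tilde\Delta-\Delta\|^2\ge\|\hat v-y\|^2\ge\|\hat v\|^2-o_p(1)\delta\|\hat v\|+\|y\|^2\ge\delta^2\{E(D^2)\|\phi_H\|^2-o_p(1)\}.
$$

By (A.6) and (A.11), this exceeds $\kappa L_n^*$ outside an event of vanishing probability.

The events $\mathcal E_+$ and $\mathcal E_-$ depend only on the data and cover the sample space. By (A.10), $P_+(\mathcal E_+)+P_-(\mathcal E_-)\ge1-o(1)$. Under one of the mixtures, the event in Theorem 2 thus has probability at least $1/2-o(1)$. The same is then true under some distribution in that mixture. □

### A.3 Proof of Theorem 3

Fix an integer $J$, and construct $\hat w_1,\ldots,\hat w_J$ so that Theorem 1 holds with $\varepsilon=1/(2J)$. Write $\ell_k=L_n(\hat w_k)^{1/2}$ and $\ell_*=(L_n^*)^{1/2}$. With probability tending to one,

$$
\ell_k\le\{\kappa_k^{1/2}+1/(2J)\}\ell_*+r_k\sqrt{\log n}\qquad\text{for all }k\le J. \tag{A.12}
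$$

Let $\|\cdot\|_0$ be the Lebesgue $L^2$ norm, which is equivalent to $\|\cdot\|$ on $\mathcal V$ by (P). Let $\hat k$ be the smallest $k\le J$ such that

$$
\|\hat\Delta(\hat w_k)-\hat\Delta(\hat w_j)\|_0\le r_j\log n\qquad\text{for all }k<j\le J.
$$

Work on the event (A.12), and fix $k\le J$. If $\hat k\le k$, then $\ell_{\hat k}\le\ell_k+Cr_k\log n$.

If $\hat k>k$, then the index $\hat k-1$ fails the test for some $j\ge\hat k$. For large $n$, this implies

$$
r_j\log n\le C(\ell_{\hat k-1}+\ell_j)\le C(\ell_*+r_j\sqrt{\log n}).
$$

Hence $r_{\hat k}\le r_j\le C\ell_*/\log n$. Since $\kappa_{\hat k}\le\kappa_k$, (A.12) gives $\ell_{\hat k}\le\{\kappa_k^{1/2}+1/(2J)+o(1)\}\ell_*$.

There is therefore an integer $n_J$ such that, for $n\ge n_J$ and every distribution in the class, with probability at least $1-1/J$,

$$
\ell_{\hat k}\le(\kappa_k^{1/2}+1/J)\max(\ell_*,r_k\log^2n)\qquad\text{for all }k\le J.
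$$

Take the $n_J$ strictly increasing, and use the rule with index $J$ when $n_J\le n<n_{J+1}$. □

## References

Aronow, P. M., Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bousquet, O., Kane, D., Moran, S. (2019). The optimal approximation factor in density estimation. *Proceedings of Machine Learning Research, 99*, 318–341.

Gao, Z., Han, Y. (2020). Minimax optimal nonparametric estimation of heterogeneous treatment effects. *Advances in Neural Information Processing Systems, 33*.

Golub, G. H., Varga, R. S. (1961). Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numerische Mathematik, 3*, 147–156.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica, 75*(4), 1175–1189.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics, 19*(3), 293–325.

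Hou, Y., Li, Z. (2026). Minimax rates for pointwise CATE estimation: The role of design smoothness. arXiv:2610.18623.

Kennedy, E. H., Balakrishnan, S., Robins, J. M., Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics, 52*(2), 793–816.

Lan, H., Syrgkanis, V. (2024). Causal Q-aggregation for CATE model selection. *Proceedings of Machine Learning Research, 238*, 4366–4374.

Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications, 35*(3), 454–466.

Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields, 113*(2), 221–253.

Liu, S., Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Mou, W., Pananjady, A., Wainwright, M. J. (2023). Optimal oracle inequalities for projected fixed-point equations, with applications to policy evaluation. *Mathematics of Operations Research, 48*(4), 2308–2336.

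Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Robins, J., Li, L., Tchetgen, E., van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections, 2*, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics, 3*, 1305–1321.

Rolling, C. A., Yang, Y. (2014). Model selection for estimating treatment effects. *Journal of the Royal Statistical Society, Series B, 76*(4), 749–769.

Rolling, C. A., Yang, Y., Velez, D. (2019). Combining estimates of conditional treatment effects. *Econometric Theory, 35*(6), 1089–1110.

Shi, P., Zhang, X., Zhong, W. (2023). Estimating conditional average treatment effects with heteroscedasticity by model averaging and matching. arXiv:2304.06960.

Wu, Y., Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics, 47*(2), 857–883.

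Zeng, Z., Balakrishnan, S., Han, Y., Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zhao, Z., Zhang, X., Zou, G., Wan, A. T. K., Tso, G. K. F. (2024). Model averaging for estimating treatment effects. *Annals of the Institute of Statistical Mathematics, 76*, 73–92.
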